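# Exact Convergence Domains of the Preconditioned Simultaneous Displacement Method for Row-Scaled H₊-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned simultaneous displacement method, with parameters $\tau>0$ and $\omega\ge0$, is studied for linear complementarity problems whose matrix is an H-matrix with positive diagonal. We prove a criterion for global linear convergence which contains the theorem of Liu and Huang. It gives admissible parameters for every such matrix and does not require $\omega\le\tau$. For $0<\nu\le1$, the method converges for all matrices with diagonal entries in $(0,1]$ whose absolute Jacobi matrix has spectral radius below $\nu$ if and only if $\tau\le1$ and $\tau+\nu\omega\le2$. For unit diagonal and $\omega\ge\tau$, the exact condition is $\tau+\nu\omega\le 2$.

**Keywords:** Linear complementarity problem, H-matrix, PSD method, exact convergence domain.

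## 1. Introduction

Let $A\in R^{n\times n}$ and $b\in R^n$. The linear complementarity problem LCP$(A,b)$ asks for $x\in R^n$ with
$$x\ge0,\qquad Ax+b\ge0,\qquad x^T(Ax+b)=0. \tag{1}$$
Large sparse instances come from contact and free boundary problems, and are commonly solved by splitting iterations [4].

Liu and Huang [7] adapted the preconditioned simultaneous displacement (PSD) method of Evans and Missirlis [5] to (1). Let $A=D-B$ be an H-matrix with positive diagonal part $D$, and put
$$\rho_J=\rho\big((I+D)^{-1}|B|\big),\qquad \sigma_J=2\rho_J+\max_i\frac{|1-a_{ii}|}{1+a_{ii}}.$$
Their theorem gives convergence when
$$\sigma_J<1,\qquad 0\le\omega\le\tau,\qquad 0<\tau<\frac2{1+\sigma_J}. \tag{2}$$

Related iterations have since been studied under the name of modulus-based methods; see Bai [1], Zhang and Ren [14] and the survey [6]. The closest is the splitting scheme of Wu and Li [12], of which PSD is a special case. The standard convergence test for H-matrices in this literature bounds one step of the error by a nonnegative matrix. For linear systems, Neumaier and Varga [9] went further and found the exact convergence domain of SSOR on classes of H-matrices.

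In this paper we obtain results of the latter kind for the nonlinear PSD iteration. Theorem 1 contains (2) and removes the restrictions $\sigma_J<1$ and $\omega\le\tau$. Theorem 2 gives necessary conditions for convergence on a class of matrices. The two theorems match for the class with diagonal entries in $(0,1]$, a normalization that row scaling always achieves. When $\omega\ge\tau$, they also match for any prescribed set of such diagonal entries. Remark 2 shows that the standard test cannot give these domains, and Remark 3 describes the gaps that remain.

Our main step estimates the sum of squares of all increments of the iteration. It uses two ideas from control theory: multiplier inequalities of Zames–Falb type [13], in the discrete form of Willems and Brockett [11], and a homotopy argument in the manner of Megretski and Rantzer [8].

Section 2 contains notation and lemmas, Section 3 recalls the method, and Section 4 proves the convergence results.

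## 2. Preliminaries

Inequalities, absolute values and minima of vectors and matrices are taken entrywise. The spectral radius is $\rho(\cdot)$ and the Euclidean norm is $\|\cdot\|_2$. We write
$$A=D-L-U=D-B,$$
where $D=\operatorname{diag}(d_1,\dots,d_n)$, and $L$ and $U$ are strictly lower and strictly upper triangular.

The norm and inner product of the real space $\ell^2=\ell^2(\mathbb Z)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Terms of a sequence carry superscripts. We put $(Sy)^k=y^{k+1}$ and $\nabla=S-I$. "Summable" means absolutely summable.

**Definition 1.** *$A$ is an $H_+$-matrix if all $d_i>0$ and $\rho(D^{-1}|B|)<1$. For a nonempty set $\Delta\subset(0,\infty)$ and $0<\nu\le1$, the class $\mathcal H(\Delta,\nu)$ consists of the real square matrices, of all orders, with every $d_i\in\Delta$ and $\rho(D^{-1}|B|)<\nu$.*

**Definition 2.** *Let $0<\alpha,\beta<1$. Sequences $F,E,y\in\ell^2$ form an $(\alpha,\beta)$-triple if, for all $\xi\ge\alpha$ and $\eta\ge\beta$,*
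$$\|y-\xi F-\eta E\|^2\ge4\big(\xi\eta-\max(\alpha\eta,\beta\xi)\big)\langle F,E\rangle. \tag{3}$$

**Lemma 1** [10]. *If $G\ge0$ and $\rho(G)<1$, then $(I-G)^{-1}\ge0$, and $Gv<v$ for some $v>0$.*

**Lemma 2** [2]. *If $A$ is an $H_+$-matrix, then LCP$(A,b)$ has exactly one solution for each $b$.*

The next three lemmas will control one component of the iteration.

**Lemma 3.** *Let $0<\alpha,\beta<1$. Let the real sequences $p,q$ differ from constants $p^*,q^*$ by summable sequences, where $\min(p^*,q^*)=0$. Then*
$$F=\frac{\nabla p}{2\alpha},\qquad E=\frac{\nabla q}{2\beta},\qquad y=-\min(p,q)$$
*form an $(\alpha,\beta)$-triple.*

**Proof.** The sequences $P=\nabla p$, $Q=\nabla q$ and $y$ are summable. After rescaling $\xi$ and $\eta$, we must show that
$$Z:=\|y-\xi P-\eta Q\|^2-\big(4\xi\eta-2\max(\xi,\eta)\big)\langle P,Q\rangle\ge0$$
for $\xi,\eta\ge\frac12$. By symmetry assume $\xi\ge\eta$. Put
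$$t=2\eta-1\ge0,\quad s=\xi-\eta\ge0,\quad u=p+y,\quad v=q+y,\quad X=y-\xi P+(\eta-1)Q.$$
Then $u,v\ge0$ and $u^kv^k=0$ for all $k$. Expanding, and using $y-Q=Sy-\nabla v$ and $\|Sy\|=\|y\|$, we get
$$Z=\|X\|^2+t\big(\|y-Q\|^2-\|y\|^2\big)=\|X\|^2+t\big(\|\nabla v\|^2-2\langle\nabla v,Sy\rangle\big). \tag{4}$$

With $\kappa=s/(1+s)$, define
$$T=[I+s(I-S^{-1})]^{-1}=(1-\kappa)\sum_{j\ge0}\kappa^jS^{-j}.$$
The definition of $X$ gives $Sy=T\big(X+\xi\nabla u-(\eta-1)\nabla v\big)$. Substituting this in (4) and writing $g=T^*\nabla v$, we obtain
$$Z=\|X-tg\|^2+t\big(\|\nabla v\|^2-\langle g,\nabla v\rangle\big)+t^2\big(\langle g,\nabla v\rangle-\|g\|^2\big)-2t\xi\langle\nabla v,T\nabla u\rangle .$$
The second term is nonnegative because $\|T\|\le1$. The third is nonnegative because $\nabla v=g+s(I-S)g$.

For the last term, direct multiplication gives
$$\nabla^*T\nabla=(2I-S-S^{-1})T=\sum_{j\ne0}\pi_j(I-S^j),$$
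where $\pi_1=1-\kappa$, $\pi_{-j}=(1-\kappa)^3\kappa^{j-1}$ for $j\ge1$, and the other $\pi_j$ vanish. Since $v$ is bounded and $T\nabla u$ is summable, we may sum by parts:
$$\langle\nabla v,T\nabla u\rangle=\sum_{j\neq 0}\pi_j\sum_kv^k(u^k-u^{k+j})=-\sum_{j\ne0}\pi_j\sum_kv^ku^{k+j}\le0 .$$
This is a multiplier inequality of the type in [11, 13]. Hence $Z\ge0$. □

Call vectors $(u,v,c)$ in $R^s$ *admissible* if
$$\|u\|_2=\|v\|_2=1,\qquad\|c-\alpha u\|_2\le1-\alpha,\qquad\|c-\beta v\|_2\le1-\beta. \tag{5}$$
If $(u,v,c)$ and $(u',v',c')$ are admissible and $0<t<1$, then so is their weighted direct sum
$$\big(\sqrt t\,u\oplus\sqrt{1-t}\,u',\ \ \sqrt t\,v\oplus\sqrt{1-t}\,v',\ \ \sqrt t\,c\oplus\sqrt{1-t}\,c'\big). \tag{6}$$

**Lemma 4.** *Let $(u,v,c)$ be admissible and let $g,w_1,\dots,w_s\in\ell^2$. If*
$$F=g-\sum_ju_jw_j,\qquad E=g-\sum_jv_jw_j,\qquad y=g-\sum_jc_jw_j$$
*form an $(\alpha,\beta)$-triple, then $\|g\|^2\le\sum_j\|w_j\|^2$.*

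**Proof.** First assume that $u\ne v$ and that both inequalities in (5) are strict. On $R^{1+s}$ use the form
$$[\mathbf a,\mathbf a']=a_0a_0'-\sum_{j\ge1}a_ja_j'.$$
Let $\mathbf u=(1,u)$, $\mathbf v=(1,v)$ and $\mathbf c=(1,c)$. Then $[\mathbf u,\mathbf u]=[\mathbf v,\mathbf v]=0$ and $\lambda=[\mathbf u,\mathbf v]>0$. The form is therefore negative definite on the orthogonal complement $V$ of $\mathbf u,\mathbf v$ with respect to $[\cdot,\cdot]$.

Write $\mathbf c=\xi\mathbf u+\eta\mathbf v+\mathbf x$ with $\mathbf x\in V$. By (5),
$$\lambda(\xi-\alpha)=[\mathbf c-\alpha\mathbf u,\mathbf v]\ge0,\qquad\lambda(\eta-\beta)=[\mathbf c-\beta\mathbf v,\mathbf u]\ge0 .$$
The form is positive at $\mathbf c-\alpha\mathbf u$ and at $\mathbf c-\beta\mathbf v$. Hence
$$0\le-[\mathbf x,\mathbf x]<2\lambda\kappa,\qquad\text{where }\kappa=\xi\eta-\max(\alpha\eta,\beta\xi).$$

Fix $k$. Let $\mathbf z=(g^k,w_1^k,\dots,w_s^k)$, and let $\mathbf z'$ be its component in $V$. Then
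$$[\mathbf z,\mathbf z]=\frac{2F^kE^k}{\lambda}+[\mathbf z',\mathbf z'],\qquad[\mathbf z',\mathbf x]=y^k-\xi F^k-\eta E^k .$$
The Cauchy–Schwarz inequality on $V$ now gives
$$2\lambda\kappa[\mathbf z,\mathbf z]\le4\kappa F^kE^k-(y^k-\xi F^k-\eta E^k)^2 .$$
Summing over $k$ and using (3) proves the assertion.

In the general case, take distinct unit vectors $u',v'\in R^2$ and put $c'=\max(\alpha,\beta)u'$. If $v'$ is close to $u'$, these vectors satisfy (5) strictly. Apply the first case to (6) and the sequences $w_1/\sqrt t,\dots,w_s/\sqrt t,0,0$, and let $t\to1$. □

**Lemma 5.** *Let $\alpha,\beta,\mu,\gamma>0$ satisfy*
$$\alpha+\beta\le1,\qquad\mu\le1,\qquad\gamma\le1-\max(\alpha,\beta),\qquad r:=\beta\mu/\gamma\le1,$$
*and put $\sigma=(1-r)/(1+r)$. If $f,m,w\in\ell^2$ and*
$$f,\qquad f-\mu\big(m+\tfrac12w\big),\qquad f-\gamma\big(m-\tfrac\sigma2w\big)$$
*form an $(\alpha,\beta)$-triple, then $\|2f-m\|\le\|m\|+\|w\|$.*

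**Proof.** We construct two admissible triples of vectors in $R^2$. Given first coordinates $(u_1,v_1,c_1)$, put $u_2=\sqrt{1-u_1^2}$, $v_2=\sqrt{1-v_1^2}$ and
$$R_0=\sqrt{(1-\alpha)^2-(c_1-\alpha u_1)^2},\qquad R_1=\sqrt{(1-\beta)^2-(c_1-\beta v_1)^2}.$$
A coordinate $c_2$ satisfying (5) exists if these four numbers are real and
$$|\alpha u_2-\beta v_2|\le R_0+R_1. \tag{7}$$

First take $(u_1,v_1,c_1)=(-1,\,2\mu-1,\,2\gamma-1)$. Then $u_2=0$, and
$$(\beta v_2)^2=4r\gamma(\beta-r\gamma),\quad R_0^2=4\gamma(1-\alpha-\gamma),\quad R_1^2=4(1-r)\gamma\big(1-\beta-(1-r)\gamma\big)$$
are nonnegative. Since $2\gamma\le2-\alpha-\beta$,
$$R_0^2+R_1^2-(\beta v_2)^2=4\gamma\big[1-\alpha-\beta+(1-r)(1-2\gamma)\big]\ge4\gamma r(1-\alpha-\beta)\ge0 .$$
Thus (7) holds.

Next take $(u_1,v_1,c_1)=(0,\,\mu,\,-\gamma\sigma)$. Then $u_2=1$ and $1-\mu\le v_2\le1$. As $\sigma+r=(1+r^2)/(1+r)\le1$, the numbers $R_0,R_1$ are real, with
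$$R_0\ge1-\alpha-\gamma\sigma\ge0,\qquad R_1\ge1-\beta-\gamma(\sigma+r)\ge0 .$$
From $\gamma\sigma\le1-\beta$ and $\gamma(\sigma+r)\le1-\alpha$ we get, respectively,
$$\beta v_2-\alpha\le\beta-\alpha\le R_0,\qquad\alpha-\beta v_2\le\alpha-\beta+r\gamma\le R_0+R_1 .$$
So (7) holds again.

Put $g=2f-m$. Twice the given triple of sequences is
$$g+m,\qquad g-(2\mu-1)m-\mu w,\qquad g-(2\gamma-1)m+\gamma\sigma w .$$
Apply Lemma 4 to the direct sum (6) of the two constructions and to the sequences $m/\sqrt t,\ 0,\ w/\sqrt{1-t},\ 0$. It gives
$$\|g\|^2\le\frac{\|m\|^2}{t}+\frac{\|w\|^2}{1-t}\qquad(0<t<1).$$
The infimum of the right side is $(\|m\|+\|w\|)^2$. □

## 3. The preconditioned simultaneous displacement method for LCP(A, b)

Let $A$ be an $H_+$-matrix. Problem (1) is equivalent to $\min(x,Ax+b)=0$, and
$$2\min(x,Ax+b)=(I+A)x+b-|(I-A)x-b| .$$
For $\tau>0$ and $\omega\ge0$, put
$$K=I+D,\qquad M=(I-\omega K^{-1}L)(I-\omega K^{-1}U),\qquad N=M-\tau K^{-1}(I+A).$$
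The iteration of [7] is $Mx^{k+1}=Nx^k+\tau K^{-1}\big(|(I-A)x^k-b|-b\big)$. We use it in the following equivalent form.

**PSD method**

*Step 1:* Take any $x^0\in R^n$ and put $k=0$.

*Step 2:* Compute
$$x^{k+1}=x^k-2\tau M^{-1}K^{-1}\min(x^k,Ax^k+b). \tag{8}$$

*Step 3:* Stop if the iterate has not changed. Otherwise increase $k$ by one and repeat Step 2.

A sequence that stops is continued as a constant sequence.

Let $x^*$ be the solution and $e=x-x^*$. The difference $\min(p,q)-\min(p',q')$ lies between $p-p'$ and $q-q'$. Hence, as in [3],
$$\min(x,Ax+b)_i=(1-\theta_i)e_i+\theta_i(Ae)_i\qquad\text{for some }\theta_i\in[0,1]. \tag{9}$$

We say that the method *converges on a class* of matrices if $x^k\to x^*$ for every $A$ in the class, every $b$ and every $x^0$.

For a positive diagonal matrix $\Omega$, replacing $(A,b)$ by $(\Omega^{-1}A,\Omega^{-1}b)$ changes the iteration, but changes neither $x^*$ nor $D^{-1}|B|$. Diagonal entries in $(0,1]$ thus correspond to the choice $\Omega\ge D$ that is customary for modulus-based methods.

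## 4. Convergence

For a matrix with positive diagonal, define $H=\operatorname{diag}(h_1,\dots,h_n)$ by
$$h_i=\min\left\{d_i,\ \frac{1+d_i-\tau d_i}{\tau},\ \frac{1+d_i-\tau\max(1,d_i)}{\omega}\right\},$$
where the last entry is omitted if $\omega=0$.

**Theorem 1.** *Let $A$ be an $H_+$-matrix, and let $\tau>0$ and $\omega\ge0$ satisfy*
$$\tau\max(1,d_i)<1+d_i\quad(1\le i\le n),\qquad\rho(H^{-1}|B|)<1 .$$
*Then there are constants $C>0$ and $0<\lambda<1$ such that, for all $b$ and $x^0$, the PSD iterates satisfy*
$$\|x^k-x^*\|_2\le C\lambda^k\|x^0-x^*\|_2\qquad(k\ge0).$$

**Proof.** Put
$$\alpha_i=\frac\tau{1+d_i},\qquad\beta_i=\frac{\tau d_i}{1+d_i},\qquad\mu_i=\frac{h_i}{d_i},\qquad\gamma_i=\frac{\omega h_i}{1+d_i}.$$
Then $0<\alpha_i,\beta_i<1$, $\alpha_i+\beta_i=\tau$ and $\tau\gamma_i=\omega\beta_i\mu_i$. The definition of $h_i$ gives
$$0<\mu_i\le1,\qquad\beta_i(1+\mu_i)\le1,\qquad\gamma_i\le1-\max(\alpha_i,\beta_i). \tag{10}$$
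Let $\Gamma=\operatorname{diag}(\gamma_i)$, $\hat L=H^{-1}L$, $\hat U=H^{-1}U$ and $\hat B=\hat L+\hat U$. Then
$$M=(I-\Gamma\hat L)(I-\Gamma\hat U),\qquad\tau(K^{-1}Ae)_i=\beta_i\big(e_i-\mu_i(\hat Be)_i\big). \tag{11}$$
By Lemma 1, fix $v>0$ with $|\hat B|v<v$.

**Case 1: $\gamma_i\le\frac12$ for all $i$.** Define the nonnegative vectors
$$s=|\hat U|v+|\hat L|(I-\Gamma|\hat U|)v,\qquad t=|\hat L|\Gamma|\hat U|v .$$
Then $s+t=|\hat B|v<v$, and
$$Y:=(I-\Gamma|\hat L|)(I-\Gamma|\hat U|)v=v-\Gamma s>0 .$$
We show that the error contracts in the norm $\|e\|_*=\max_i|(Me)_i|/Y_i$. By (8) and (9), the new error $e^+$ is linear in $e$ once the $\theta_i$ are fixed. It therefore suffices to consider $\|e\|_*\le1$ and arbitrary $\theta_i\in[0,1]$.

Put $y=Me$ and $z=(I-\Gamma\hat U)e$. The finite Neumann series of the two triangular factors give $|z|\le(I-\Gamma|\hat U|)v$ and $|e|\le v$. Thus $u=\hat Ue+\hat Lz$ and $w=\hat L\Gamma\hat Ue$ satisfy
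$$|u|\le s,\qquad|w|\le t,\qquad e=y+\Gamma u,\qquad\hat Be=u+w .$$
Fix $i$ and omit this index. The component $(Me^+)_i$ is a convex combination of
$$(1-2\alpha)y-2\alpha\gamma u\qquad\text{and}\qquad(1-2\beta)y+2\beta\big[(\mu-\gamma)u+\mu w\big].$$
Let $\alpha'=\min(\alpha,1-\alpha)$ and $\beta'=\min(\beta,1-\beta)$. The moduli of these two numbers are at most
$$Y-2\big[\alpha'v-(\alpha+\alpha')\gamma s\big],\qquad Y-2\big[\beta'v-(\beta|\mu-\gamma|+\beta'\gamma)s-\beta\mu t\big]. \tag{12}$$
By (10) and $\gamma\le\frac12$,
$$(\alpha+\alpha')\gamma\le\alpha',\qquad(\beta+\beta')\gamma\le\beta',\qquad\beta\mu\le\beta',$$
and consequently
$$\beta|\mu-\gamma|+\beta'\gamma\le\max\{\beta\mu,(\beta+\beta')\gamma\}\le\beta' .$$
Since $s+t<v$, both bounds in (12) are less than $Y$. They do not depend on $e$, $b$ or the $\theta_i$, so the theorem follows in this case.

**Case 2: $\gamma_j>\frac12$ for some $j$.** By (10), $\alpha_j,\beta_j<\frac12$. Hence $\tau<1$ and $r:=\tau/\omega=\beta_j\mu_j/\gamma_j<1$. The parameters of every row now satisfy the assumptions of Lemma 5, with the same $r$ and $\sigma=(1-r)/(1+r)$. Moreover,
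$$(1+r)\gamma_i=\gamma_i+\beta_i\mu_i\le1. \tag{13}$$

We first prove that if the errors $e^k=x^k-x^*$ are summable, then
$$\sum_{k\ge0}\|e^k\|_2^2\le C_0\|e^0\|_2^2, \tag{14}$$
with $C_0$ independent of $b$ and $x^0$. The summability assumption will be removed afterwards.

Put $x^k=x^*$ for $k<0$, and define the vector sequences
$$f=\nabla x,\qquad y=-2\tau K^{-1}\min(x,Ax+b).$$
Their components $f_i,y_i$ belong to $\ell^2$. Apply Lemma 3 to $p=2\alpha_ix_i$ and $q=2\alpha_i(Ax+b)_i$. By (11), the sequences
$$f_i,\qquad f_i-\mu_i(\hat Bf)_i,\qquad y_i$$
form an $(\alpha_i,\beta_i)$-triple.

Let $z$ be the sequence which equals $(1+r)\Gamma^{-1}Me^0$ at $k=-1$ and vanishes elsewhere. By (8), $y=Mf-\Gamma z/(1+r)$ at every $k\in\mathbb Z$. Put
$$u=\hat Uf,\quad W=(1+r)\Gamma u,\quad w=\hat LW-z,\quad l=\tfrac12\big[\hat L(2f-W)+z\big],\quad m=u+l .$$
Then (11) gives
$$\hat Bf=m+\tfrac12w,\qquad y=f-\Gamma\Big(\hat Bf-\frac w{1+r}\Big)=f-\Gamma\big(m-\tfrac\sigma2w\big).$$
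Lemma 5 therefore yields $\|2f_i-m_i\|\le\|m_i\|+\|w_i\|$.

Define $V\in R^n$ by $V_i=\|2f_i-W_i\|+\|W_i\|$, so that $V_i\ge2\|f_i\|$. By (13), $\|u_i-W_i\|+\|W_i\|=\|u_i\|$. Hence
$$\begin{aligned}V_i&\le\|m_i\|+\|w_i\|+\|m_i-W_i\|+\|W_i\|\\&\le2\|u_i\|+2\|l_i\|+\|w_i\|\\&\le(|\hat U|V)_i+(|\hat L|V)_i+2\|z_i\| .\end{aligned}$$
By Lemma 1, $V\le2(I-|\hat B|)^{-1}(\|z_i\|)_{i=1}^n$. So $\sum_k\|f^k\|_2^2$ is at most a constant times $\|e^0\|_2^2$.

To pass from increments to errors, use (9) at an index maximizing $|e_i|/v_i$. This gives
$$\max_i\frac{|\min(x,Ax+b)_i|}{v_i}\ge c_0\max_i\frac{|e_i|}{v_i},\qquad c_0=\min_i\min\Big\{1,\ d_i-\frac{(|B|v)_i}{v_i}\Big\},$$
and $c_0>0$ because $|B|v<Hv\le Dv$. By (8), $\|e^k\|_2$ is then at most a constant times $\|f^k\|_2$ for $k\ge0$. This proves (14).

We now remove the summability assumption. For $0\le t\le1$, let
$$A_t=D-tB,\qquad b_t=b-(1-t)Bx^* .$$
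Since $A_tx^*+b_t=Ax^*+b$, all these problems have the solution $x^*$. They share the same $H$, $\Gamma$ and $v$, and their preconditioners $M_t$ are uniformly bounded. Also $(I-t|\hat B|)^{-1}\le(I-|\hat B|)^{-1}$. Thus one constant $C_0$ serves in (14) for all $t$.

Let $\Phi_t$ be the map $e^k\mapsto e^{k+1}$ for LCP$(A_t,b_t)$. The matrix $M_t^{-1}$ is polynomial in $t$. Hence the maps $\Phi_t$ are Lipschitz uniformly in $t$ and $b$, they fix $0$, and
$$\|\Phi_t(e)-\Phi_{t'}(e)\|_2\le C_1|t-t'|\,\|e\|_2 .$$
Fix an integer $k_0\ge4C_0^2$. These properties show that
$$\varphi(t)=\sup_{e\ne0}\frac{\|\Phi_t^{k_0}(e)\|_2}{\|e\|_2}$$
is continuous on $[0,1]$.

Suppose $\varphi(t)<1$. Then every orbit of $\Phi_t$ decays geometrically, so (14) applies to it and to each of its tails. In particular $\|e^{k_0}\|_2^2\le C_0\|e^k\|_2^2$ for $0\le k\le k_0$. Summing over these $k$ gives
$$(k_0+1)\|e^{k_0}\|_2^2\le C_0^2\|e^0\|_2^2,$$
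so $\varphi(t)\le\frac12$. Thus $\varphi$ takes no value in $(\frac12,1)$.

At $t=0$, each component of the error is multiplied at each step by a number between $1-2\alpha_i$ and $1-2\beta_i$. Hence $\varphi(0)<1$. By continuity $\varphi(1)\le\frac12$, and the asserted estimate follows. □

**Corollary 1.** *Let $\tau>0$ and $\omega\ge0$. The PSD method converges on $\mathcal H(\Delta,\nu)$ if, for every $d\in\Delta$,*
$$\tau\max(1,d)<1+d,\qquad\tau(1+\nu)d\le1+d,\qquad\tau\max(1,d)+\omega\nu d\le1+d. \tag{15}$$
*In particular, it converges for every $H_+$-matrix if $0<\tau\le\frac12$ and $0\le\omega\le1-\tau$.*

**Proof.** Conditions (15) give $H\ge\nu D$, so $\rho(H^{-1}|B|)<1$. The particular parameters satisfy (15) with $\nu=1$ for all $d>0$. □

We turn to necessary conditions. As in the linear theory [9], the extremal examples are long cyclic matrices.

**Theorem 2.** *Let $\tau>0$ and $\omega\ge0$. If the PSD method converges on $\mathcal H(\Delta,\nu)$, then for every $d\in\Delta$,*
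$$\tau\max(1,d)<1+d,\qquad\tau+\omega\nu d\le1+d,\qquad\tau d+|\omega-\tau|\nu d\le1+d. \tag{16}$$

**Proof.** Suppose that, for some $v\ne0$ and $\theta\in[0,1]$,
$$Mv=\tau K^{-1}\psi,\qquad\psi=(1-\theta)v+\theta Av. \tag{17}$$
Put $\bar x=|v-\psi|$ and $b=|Av-\psi|-A\bar x$. Corresponding components of $v-\psi$ and $Av-\psi$ have nonpositive product. Therefore
$$\min\big(\bar x\pm v,\ A(\bar x\pm v)+b\big)=\pm\psi .$$
So (8) interchanges $\bar x+v$ and $\bar x-v$. Hence (17) cannot hold for a matrix in the class.

Fix $d\in\Delta$ and put
$$a=a(\theta)=\frac{\tau(1-\theta+\theta d)}{1+d},\qquad c=c(\theta)=\omega-\theta\tau .$$
Consider first the $1\times1$ matrix $A=(d)$. If $a(\theta)=1$ for some $\theta\in[0,1]$, then (17) holds. If $a>1$ throughout $[0,1]$, then (9) shows that the modulus of the error never decreases. Hence $a<1$ on $[0,1]$, which is the first condition in (16).

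If one of the other two conditions fails, then
$$\frac{|c|\nu d}{1+d}>1-a \tag{18}$$
on a subinterval of $[0,1]$. The polynomial $c^2-\omega^2(1-a)$ in $\theta$ has leading coefficient $\tau^2$. We can therefore choose $\theta$ so that (18) holds and $\chi=1-\omega^2(1-a)/c^2\ne0$. For $n\ge3$, put
$$\varepsilon=\operatorname{sign}\chi,\qquad\zeta=|\chi|^{1/n},\qquad t=\frac{1-a}{c\zeta},\qquad v_i=\zeta^{i-1}.$$
Let $A=dI-B$, where $K^{-1}B$ has the entry $t$ in the positions $(i,i+1)$, the entry $\varepsilon t$ in position $(n,1)$, and zeros elsewhere. Equation (17) reads
$$\big[(1-a)I-cK^{-1}B+\omega^2K^{-1}LK^{-1}U\big]v=0 .$$
Its first $n-1$ rows hold because $1-a=ct\zeta$. Its last row is
$$(1-a)\zeta^{n-1}-c\varepsilon t+\omega^2\varepsilon t^2\zeta=ct(\zeta^n-\varepsilon\chi)=0 .$$
Finally, by (18),
$$\rho(D^{-1}|B|)=\frac{(1+d)|t|}{d}\longrightarrow\frac{(1+d)(1-a)}{d|c|}<\nu\qquad(n\to\infty).$$
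Thus $A\in\mathcal H(\Delta,\nu)$ for large $n$, a contradiction. □

**Theorem 3.** *Let $\tau>0$, $\omega\ge0$ and $0<\nu\le1$.*

(i) *The PSD method converges on $\mathcal H((0,1],\nu)$ if and only if*
$$\tau\le1\qquad\text{and}\qquad\tau+\nu\omega\le2 .$$

(ii) *If $\Delta\subset(0,1]$ and $\omega\ge\tau$, it converges on $\mathcal H(\Delta,\nu)$ if and only if $\tau+\omega\nu d\le1+d$ for all $d\in\Delta$.*

**Proof.** (i) Necessity follows from the second condition in (16), on letting $d\to0$ and on taking $d=1$. Conversely, the two stated inequalities imply $\tau+\omega\nu d\le1+d$ for $0<d\le1$, since this condition is affine in $d$. Also $\tau<1+d$ and $\tau(1+\nu)d\le2d\le1+d$. So (15) holds.

(ii) Necessity is part of (16). Conversely, for $d\le1$ and $\omega\ge\tau$, the stated inequality implies all three conditions in (15). □

For example, let $D=I$, $\omega=2s$ and $\tau=s(2-s)$ with $0<s<2$. Then (8) applies the SSOR preconditioner with relaxation factor $s$ to $\min(x,Ax+b)$. No such pair satisfies (2), since $\omega>\tau$. By Theorem 3(ii), the method converges on $\mathcal H(\{1\},\nu)$ exactly when
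$$s^2-2(1+\nu)s+2\ge0 .$$
This holds for all $s\in(0,2)$ if $\nu\le\sqrt2-1$. It defines two disjoint intervals if $\sqrt2-1<\nu<\frac12$, and it reduces to $s\le2-\sqrt2$ if $\nu=1$.

**Remark 1.** Theorem 1 contains the theorem of [7]. Let $\delta=\max_i|1-d_i|/(1+d_i)$. Both $1/(1+d_i)$ and $d_i/(1+d_i)$ lie between $(1-\delta)/2$ and $(1+\delta)/2$. So (2) implies $\tau\max(1,d_i)<1+d_i$ and
$$\frac{h_i}{1+d_i}\ge\min\Big\{\frac{1-\delta}2,\ \frac1\tau-\frac{1+\delta}2\Big\}>\rho_J .$$
Hence $\rho(H^{-1}|B|)<1$.

The inclusion is strict. For an $H_+$-matrix with $D=4I$, such as the five-point Laplacian, (2) admits no parameters once $\rho(D^{-1}|B|)\ge\frac14$. Corollary 1 admits $\tau\le\frac58$, $\tau+\omega\le\frac54$ for all such matrices.

**Remark 2.** Applied to PSD, the standard test mentioned in Section 1 is $\rho(G)<1$, where
$$G=|M^{-1}|\big(|N|+\tau K^{-1}|I-A|\big).$$
Take $A=\begin{pmatrix}1&-a\\-a&1\end{pmatrix}$ with $0<a<1$, and let $\tau\le\min(1,\omega)$. Then $M^{-1}\ge0$ and $G=I+M^{-1}(\omega B-\tau I)$. Applying $G$ to $(1,1)^T$ shows that $\rho(G)\ge1$ whenever $\omega\ge\tau/a$. Theorem 1 gives convergence for all $\omega<(2-\tau)/a$. The ratio of these two bounds is unbounded as $\tau\to0$.

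**Remark 3.** Exactness refers to classes of matrices, and an individual problem may have a larger domain. Conditions (15) and (16) also do not match for every class. For $\Delta=\{d\}$ with $d>1$ and $\tau(1+\nu)d\le1+d$, they locate the limiting value of $\omega$ only to within $\tau$. For $\Delta=\{1\}$, we do not decide the pairs that satisfy (16) with $0<\omega<\tau$ and $\tau>2/(1+\nu)$.
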